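# What Lies Past the Last Eigengap? A Localization Theory of Graph Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphon bounds for spectral positional encodings (PEs) need a spectral gap, but a model can keep more eigenvectors than the graphon supplies. We ask *what these surplus coordinates encode, and whether they transfer*. For weighted graphs sampled from a smooth nondegenerate graphon, we prove that surplus eigenvectors of the loop-free adjacency matrix and of the Laplacian localize on a few nodes. Their shape is universal: they converge to the principal components of a categorical distribution with Poisson–Dirichlet$(1/2,0)$ weights. On $n$ nodes, $s$ surplus coordinates cost exactly order $s/\sqrt n$ for eigenvector PEs and $\sqrt{s/n}$ for projector PEs, regardless of their eigengaps. Mean-pooled backbones therefore transfer, while some $L^2$-Lipschitz backbones do not. On unweighted graphs, surplus Laplacian eigenvectors become indicators of the lowest-degree nodes, and the exact rate is $(n\log n)^{-1/4}$.

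## 1 Introduction

Many graph models give each node its entries in the first $k$ eigenvectors of a graph operator. Zhu et al. (2026) bound the resulting output shift between two domains by two sampling errors and a graphon mismatch. The sum is multiplied by a constant $C_{\rm eig}\propto\sqrt k/\gamma$, where $\gamma$ is the smallest of the first $k$ eigengaps of the graphon.

However, the graphon may not have $k$ isolated eigenvalues. The benchmark of Zhu et al. uses $k=32$ with graphons of rank nine, so $\gamma=0$ and the bound is void. Their models nevertheless transfer across sizes. The difficulty is not confined to low rank, since the Laplacian of a generic smooth periodic graphon has only finitely many eigenvalues below its essential spectrum.

We determine what the remaining eigenvectors are. The starting point is a detail of that benchmark: self-loops are deleted. This changes the normalized operator by only $O(1/n)$. Past the last eigengap, the deleted diagonal acts as a confining potential and determines the eigenvectors. For the Laplacian, the degree plays the same role.

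**Our contributions.** (i) We identify the joint limit law of the surplus eigenvalues and eigenvectors of weighted graphs. The same law governs the adjacency matrix and the Laplacian. (ii) We prove matching upper and lower transfer bounds for all $k\le n/3$. The surplus part of an eigenvector PE vanishes exactly when $k=o(\sqrt n)$, and that of a projector PE exactly when $k=o(n)$. (iii) For Laplacians with Bernoulli edges, we identify the surplus eigenvectors and their exact, slower rate.

## 2 Related Work

**Graph Positional Encodings.** Keriven and Vaiter (2023) and Zhu et al. (2026) prove convergence of eigenvector PEs under gap assumptions. Lim et al. (2023) and Huang et al. (2024) obtain invariance or stability by redesigning the encoding. Flora et al. (2026) study the expressivity of truncated encodings. We analyze the unmodified encoding where the gap is zero.

**Spectra of Kernel Matrices.** Koltchinskii and Giné (2000) prove spectral convergence for kernel matrices with deleted diagonal. The eigenprojection bounds of Rosasco et al. (2010) and the limit laws of Aalipur (2026) concern nonzero isolated eigenvalues. Closest to our question, von Luxburg et al. (2008) show that Laplacian eigenvectors converge for eigenvalues outside the range of the degree function. They give examples where this condition fails and argue, with simulations, that the eigenvectors then resemble Dirac masses. We obtain a limit law at the bottom of that range, and for weighted graphs it is not a single Dirac mass.

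**Localization.** Equation (1) below defines a Šeba-type process, familiar from rank-one perturbations of a Poisson spectrum (Šeba, 1990; Bogomolny et al., 2001). Aizenman et al. (2015) prove such limits for the complete graph with an independent Gaussian potential. Our kernels may have infinite rank, and our potential comes from the same sample as the kernel. We reduce to finite rank by adapting the classical Birman–Schwinger method for a multiplication operator plus an integral operator, known as the Friedrichs model (Faddeev, 1964). Finiteness of the discrete spectrum is a familiar phenomenon in that model. For random Laplacians, Hata and Nakao (2017) explain localization by degree through perturbation heuristics, and Campbell et al. (2022) prove Poisson eigenvalue statistics for Gaussian entries.

## 3 Preliminaries

### 3.1 Notations

**Graphs and graphons.** Let $\Omega$ be $[0,1]$ or the circle $\mathbb R/\mathbb Z$, and let $W:\Omega^2\to[0,1]$ be symmetric, with integral operator $T_W$. Draw $u_1,\dots,u_n$ independently and uniformly, and put $K_{ij}=W(u_i,u_j)$. Except in §4.4, the graph $G$ is weighted: its adjacency matrix $A$ is $K$ with the diagonal set to zero. Its Laplacian is $L=\operatorname{diag}(A\mathbf 1)-A$. Write
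$$d(x)=\int W(x,y)\,dy,\qquad d_n(x)=\frac1n\sum_jW(x,u_j),\qquad w_{\max}=\max_xW(x,x).$$

**Conventions.** On node vectors, $L^p$ norms use the uniform probability measure, while $\|\cdot\|$ and $\|\cdot\|_1$ are unnormalized. "Whp" means with probability tending to one. Constants $c,C$ depend only on $W$. The symbol $\Lambda$ denotes a quantity that is bounded in probability and does not depend on $k$. All three may change between occurrences.

**Backbones.** A *mean-pooled backbone* is a Lipschitz DeepSets network, or a graph convolutional network followed by an average over nodes. The latter has Lipschitz activations and filters $h(A/n)$ with $h'$ Lipschitz. By Zhu et al. (2026, Appendix B), on inputs of bounded $L^2$ norm both satisfy
$$\|f_\theta(W_1,x_1)-f_\theta(W_2,x_2)\|\le L_\theta\big(\|T_{W_1}-T_{W_2}\|+\|x_1-x_2\|_{L^2}\big).$$

### 3.2 Signal and Surplus Coordinates

We treat two shift operators together.

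| Case | Shift $\Delta$ | Limit $\Delta_W$ | Threshold | Potential $V(x)$ |
|---|---|---|---|---|
| (A) | $A/n$ | $T_W$ | $0$ | $w_{\max}-W(x,x)$ |
| (L) | $L/n$ | $f\mapsto df-T_Wf$ | $\min d$ | $d(x)-\min d$ |

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Delta$, with unit eigenvectors $v_\ell$. The Eig-PE token of node $i$ is $t_G(i)=\sqrt n\,(v_1(i),\dots,v_k(i))$, and $\mu_G$ is the empirical token measure. The Proj-PE is $\Pi_kR$, where $\Pi_k$ projects onto the span of $v_1,\dots,v_k$ and $R$ is a readout matrix.

**Definition 3.1 (Surplus coordinates).** Let $r$ count the eigenvalues of $\Delta_W$ below the threshold, with eigenfunctions $\phi_1,\dots,\phi_r$. The first $r$ coordinates are *signal*, and the other $s=k-r$ are *surplus*. The *surplus mass* is
$$\mathsf m_k=\frac1n\sum_i\big\|(t_G(i)_{r+1},\dots,t_G(i)_k)\big\|.$$
Put $t_W=(\phi_1,\dots,\phi_r,0,\dots,0)$, and let $\mu_W$ be its law at a uniform point.

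As in Zhu et al., the signs of signal eigenvectors are aligned with those of the $\phi_\ell$.

## 4 Theoretical Results

We first state our assumption and show that it is typical. We then describe the surplus eigenvectors and derive transfer bounds. Proofs are in Appendices A and B.

### 4.1 Signal Coordinates Run Out

**Assumption 4.1 (Nondegenerate potential).** The graphon is $C^2$. The potential has finitely many zeros $x_1,\dots,x_q$, all interior, with $c_a:=V''(x_a)/8>0$. The matrix $W_*=(W(x_a,x_b))_{a,b}$ is invertible. Define
$$\chi(x)=W_*^{-1}\big(W(x_a,x)\big)_{a\le q},\qquad B(x,y)=\frac{W(x,y)-\chi(x)^\top W_*\chi(y)}{\sqrt{V(x)V(y)}}.$$
In case (A), assume $r<\infty$. In case (L), assume that $q=1$ and that $1$ is not an eigenvalue of $T_B$.

The kernel $B$ is bounded (Appendix A). The condition $r<\infty$ in case (A) holds for all finite-rank and all positive semidefinite graphons.

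**Proposition 4.2 (The assumption is typical).**

(a) In case (L), Assumption 4.1 implies $r<\infty$. It holds on an open dense set of the $C^2$ graphons on the circle with $0<W<1$.

(b) Consider the Fourier graphons on the circle,
$$W(x,y)=\rho+2\sum_{m=1}^4\big(a_m\cos2\pi mx\cos2\pi my+b_m\sin2\pi mx\sin2\pi my\big).$$
For almost every admissible $(a,b)$, Assumption 4.1 holds in case (A), with $q\in\{2,4\}$ and $c_1=\dots=c_q$.

### 4.2 Surplus Coordinates Have a Universal Law

**Definition 4.3 (Limit vectors).** Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. By monotonicity between poles, the equation
$$\sum_{j\ge1}\frac1{\Gamma_j^2-\zeta}=0\tag{1}$$
has one root $\zeta_m$ in each interval $(\Gamma_m^2,\Gamma_{m+1}^2)$, and no other real root. Let $\xi^m$ be the unit vector proportional to $\big((\zeta_m-\Gamma_j^2)^{-1}\big)_{j\ge1}$.

The probabilities $p_j\propto\Gamma_j^{-2}$ have the Poisson–Dirichlet$(1/2,0)$ law (Pitman and Yor, 1997). We show in §B.1 that the $\xi^m$ are the principal components of the covariance matrix $\operatorname{diag}(p)-pp^\top$.

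Take $q$ independent copies, indexed by $a$, and regard $\xi^{a,m}$ as a vector on $[q]\times\mathbb N$ supported on $\{a\}\times\mathbb N$. List the pairs $(c_a\zeta_{a,m},\xi^{a,m})$ by increasing first entry as $(\omega_\ell,\psi_\ell)_{\ell\ge1}$.

On the graph, assign each node to its nearest $x_a$, and label the $j$th closest such node $(a,j)$. In case (L), use the minimizer of $d_n$ in place of $x_1$. Pad node vectors with zeros. Finally, put $z_\ell=n\lambda_{r+\ell}+w_{\max}$ in case (A) and $z_\ell=\lambda_{r+\ell}-\min d_n$ in case (L).

**Theorem 4.4 (Universal localization).** Under Assumption 4.1, for every fixed $s$ and a suitable choice of signs,
$$\big(n^2z_\ell,\;v_{r+\ell}\big)_{\ell\le s}\ \Longrightarrow\ (\omega_\ell,\psi_\ell)_{\ell\le s}\qquad\text{in }(\mathbb R\times\ell^1)^s.$$

When $q=1$, the limit law of the eigenvectors depends on neither the graphon nor the shift operator. The graphon only chooses where they sit. Its kernel, even if of infinite rank, survives only as the constraint that each limit vector sums to zero.

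The proof in case (A) does not use the sign of $W$. Applying it to $-W$ covers eigenvalues listed in decreasing order.

### 4.3 Model Transferability Without an Eigengap

A surplus coordinate has $L^2$ norm one and tends to zero in $L^1$. It thus has no $L^2$ limit, and the PE stability bound of Zhu et al. cannot extend to it. The following bounds take its place.

**Theorem 4.5 (Sharp cost of surplus coordinates).** Under Assumption 4.1, whp the following hold simultaneously for all $r<k\le n/3$, with $s=k-r$.

(a) *Eig-PE.* We have
$$\frac s{\sqrt n}\le\mathsf m_k\le\Lambda\frac s{\sqrt n}.$$
If the signal eigenvalues are simple, the same bounds hold for the Wasserstein distance $\mathsf W_1(\mu_G,\mu_W)$.

(b) *Proj-PE.* Over readouts whose rows have norm at most one,
$$\sqrt{s/n}\le\sup_R\|(\Pi_k-\Pi_r)R\|_{L^2}\le\Lambda\sqrt{s/n}.$$

(c) *Noise.* Suppose a symmetric matrix of norm $\beta$ is added to $A$ in case (A), or to $L/n$ in case (L). Then $\mathsf m_k\le\Lambda(s/\sqrt n+\sqrt s\,\beta^{1/4})$.

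**Corollary 4.6 (Error decomposition past the last gap).** Let $W_1,W_2$ satisfy Assumption 4.1 in case (A), with the same $r$ and simple signal eigenvalues. Suppose that, for some relabeling $\pi$,
$$\|T_{W_1^\pi}-T_{W_2}\|\le\varepsilon_{\rm gra},\qquad \|t_{W_1^\pi}-t_{W_2}\|_{L^2}\le C_{\rm eig}(r)\,\varepsilon_{\rm gra}.$$
Let $G_1,G_2$ be samples of sizes $n_1,n_2\ge3k$, where $k>r$. Whp, every mean-pooled backbone satisfies
$$\|f_\theta(G_1)-f_\theta(G_2)\|\le L'_\theta\Big(\frac{\Lambda s}{\sqrt{n_1}}+\big(1+C_{\rm eig}(r)\big)\varepsilon_{\rm gra}+\frac{\Lambda s}{\sqrt{n_2}}\Big),$$
where $L'_\theta$ depends only on the backbone and $r$.

Only the first $r$ gaps enter. The sampling terms are sharp, because $\mathsf m_k$ is itself the output of a $1$-Lipschitz DeepSets network. The restriction to mean pooling also matters.

**Corollary 4.7 ($L^2$-Lipschitz is not enough).** Let $f(t)$ be the larger of the $L^2$ norms of the positive and negative parts of coordinate $r+1$. This backbone is $1$-Lipschitz in $L^2$ and invariant under permutations and sign flips. Under Assumption 4.1, $f(t_G)$ converges in law to a nonconstant random variable. Hence its output gap on two independent graphs from the *same* graphon does not tend to zero in probability.

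### 4.4 On Unweighted Graphs, Surplus Coordinates Identify Nodes

Now include each edge independently with probability $W(u_i,u_j)$, and compute the tokens from the Laplacian of this simple graph.

**Theorem 4.8 (Bernoulli edges).** Suppose Assumption 4.1 holds in case (L) and $0<W<1$. Let $i_\ell$ be the node of $\ell$th smallest degree. For fixed $\ell\ge1$ and fixed $k>r$,
$$\min_\pm\|v_{r+\ell}\pm e_{i_\ell}\|\to0\quad\text{in probability},$$
and whp
$$\Lambda^{-1}(n\log n)^{-1/4}\le\mathsf m_k\le\Lambda(n\log n)^{-1/4}.$$
If the signal eigenvalues are simple, the same bounds hold for $\mathsf W_1(\mu_G,\mu_W)$.

Simple signal coordinates converge at rate $O(\sqrt{\log n/n})$ in this model. Keeping a single extra eigenvector therefore changes the exponent from $1/2$ to $1/4$.

## 5 Consequences for the Fourier Benchmark

We report no new experiments. Proposition 4.2(b) lets us apply the theory to the controlled task of Zhu et al., taking its eight Fourier terms to be the first four sine–cosine pairs.

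**Token content.** Here $r\le8$, so at least 24 of the 32 coordinates are surplus. Their limit law depends on the class only through whether $q=2$ or $q=4$.

**The stability proxy.** Consecutive surplus eigenvalues of $A/n$ are of order $n^{-3}$ apart. The empirical proxy $\sqrt k/\min(\text{eigengap})$ thus grows at least like $n^3$. By Theorem 4.5, the sampling error is amplified only by a factor of order $k-r$.

**Size shift.** The surplus mass grows with $k$ and shrinks with $n$. This is consistent with the reported trends in token discrepancy, although an asymptotic theorem cannot establish their cause at the sizes tested.

## 6 Conclusion

Past the last eigengap, Eig-PE marks the few nodes that minimize a potential. The marks follow a Poisson–Dirichlet law on weighted graphs and are one-hot for unweighted Laplacians. Their effect on transfer is governed by their number and by the pooling rule.

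**Limitations.** The graphon is fixed as $n$ grows. We do not treat potentials that are constant or minimized at an endpoint, normalized Laplacians, or adjacency eigenvectors with Bernoulli edges. Theorem 4.8 is for fixed $k$, and Theorem 4.5(c) is not claimed to be sharp.

## A Factorization at the Threshold

Since $\chi(x_a)=e_a$, the numerator of $B$ is a $C^2$ function that vanishes whenever either argument is some $x_a$. Near $(x_a,x_b)$ it is $(x-x_a)(y-x_b)$ times a continuous function. Where only $x$ is near a zero, it is $x-x_a$ times a continuous function. Near $x_a$, the function $\sqrt V$ is $|x-x_a|$ times a positive continuous function. Thus $B$ is bounded. It is also uniformly continuous on each product of two of the intervals into which the $x_a$ cut $\Omega$.

In case (L), the uniform law of large numbers gives $d_n\to d$ in $C^2$. Whp $d_n$ has a unique minimizer $\hat x$, and $\hat x-x_1=O_P(n^{-1/2})$ because $d_n'(x_1)=O_P(n^{-1/2})$. In the matrices below we use the versions of $V,W_*,\chi,B$ built from $d_n$ and $\hat x$. Uniformly in $n$, this $V$ is comparable to $\operatorname{dist}(\cdot,\hat x)^2$ and this $B$ is bounded. It converges to the population $B$ locally uniformly off the lines $x=x_1$ and $y=x_1$.

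Let $D=\operatorname{diag}(V(u_i))$ and $S=(B(u_i,u_j))_{ij}$, and let $X$ have rows $\chi(u_i)^\top$. Put
$$(H,\kappa)=\begin{cases}(A+w_{\max}I,\ 1)&\text{in case (A)},\\ (L/n-d_n(\hat x)I,\ -1/n)&\text{in case (L)}.\end{cases}$$
Then $H$ has eigenvectors $v_\ell$, its $(r+\ell)$th eigenvalue is $z_\ell$, and
$$H=D+\kappa K=D^{1/2}(I+\kappa S)D^{1/2}+\kappa XW_*X^\top.\tag{2}$$

**Lemma A.1 (Isolated eigenvalues).** For each finite $\ell\le r$, $\lambda_\ell$ converges in probability to the $\ell$th eigenvalue of $\Delta_W$. If that eigenvalue is simple, the step function of $\sqrt n\,v_\ell$, with nodes sorted by $u_i$, is within $O_P(n^{-1/2})$ of $\phi_\ell$ in $L^2$. The ordered positive and negative eigenvalues of $S/n$ converge in probability to those of $T_B$.

*Proof.* The empirical quantile function $Q_n$ satisfies $\|Q_n-\mathrm{id}\|_\infty=O_P(n^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. So $W_n=W(Q_n(\cdot),Q_n(\cdot))$ satisfies $\|\Delta_{W_n}-\Delta_W\|=O_P(n^{-1/2})$.

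On step functions, $\Delta_{W_n}$ acts as $\Delta$, up to an error $1/n$ in case (A). On their orthogonal complement, its spectrum is at least the threshold minus $o_P(1)$. The Weyl and Davis–Kahan inequalities give the first two claims. The step kernel of $S$ tends to $B$ in $L^2$ by bounded convergence, which gives the third. ∎

**Lemma A.2 (The regular part is locally invisible).** We have $r<\infty$. Whp, $H$ has exactly $r$ negative eigenvalues, all at most $-c$, and $M=(I+\kappa S)^{-1}$ exists with $\|M\|\le C$. Moreover,
$$\epsilon_n:=\max_i\|(I-M)e_i\|\to0\quad\text{in probability}.$$

*Proof.* **Case (L).** Lemma A.1 and the assumption on $T_B$ give $\|M\|\le C$. Hence $\|(I-M)e_i\|=\|MSe_i\|/n\le C/\sqrt n$.

Let $b$ count the eigenvalues of $T_B$ above $1$. By (2), whp $H$ has at most $b+1$ negative eigenvalues, so $r\le b+1$ by Lemma A.1. It remains to show $r\ge b+1$. In the population,
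$$\langle f,(\Delta_W-\min d)f\rangle=\langle\sqrt Vf,(I-T_B)\sqrt Vf\rangle-W_*\Big(\int\chi f\Big)^2.$$
By density, $I-T_B$ is negative definite on a $b$-dimensional space of functions $g$ that vanish near $x_1$. Take $f=g/\sqrt V+\alpha\delta_\varepsilon$, where $\delta_\varepsilon$ is the uniform density on $[x_1-\varepsilon,x_1+\varepsilon]$. As $\varepsilon\to0$, we have $\|\sqrt V\delta_\varepsilon\|_{L^2}\to0$, so the form tends to
$$\langle g,(I-T_B)g\rangle-W_*\Big(\alpha+\int\chi g/\sqrt V\Big)^2.$$
This is negative definite in $(g,\alpha)$ because $W_*>0$. Thus $r=b+1$.

**Case (A).** Removing the negative spectral part of $W$ leaves a continuous kernel with a positive semidefinite operator. Testing on approximate point masses shows that its sampled matrices are positive semidefinite. So $K$, and hence $H\succeq K$, has at most $r$ negative eigenvalues. By Lemma A.1, $H$ has $r$ eigenvalues below $-cn$.

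On the dense set of functions $g$ vanishing near the $x_a$, the form of $T_B$ is that of $W-\chi^\top W_*\chi$ at $g/\sqrt V$. So $T_B$ has at most $r+q$ negative eigenvalues. Repeating the preceding argument for $B$, which is continuous off the zeros, shows that whp
$$\operatorname{spec}S\subset(-\infty,-cn]\cup[0,\infty).$$
For large $n$ this gives $\|M\|\le1$ and
$$(I-M)^2\preceq4|S|\preceq4S+8S^2/(cn).$$
Therefore $\|(I-M)g\|^2\le4\|g\|_1\|Sg\|_\infty+C\|Sg\|_\infty^2$ for every vector $g$.

Let $\bar e$ be the average of $e_j$ over the $\lceil\sqrt n\rceil$ sample points closest to $u_i$ within its interval. Uniform continuity gives $\|S(e_i-\bar e)\|_\infty=o_P(1)$, uniformly in $i$. Since $\|e_i-\bar e\|_1\le2$ and $\|\bar e\|\le n^{-1/4}$, the claim follows. ∎

**Lemma A.3 (Poisson limit of the potential).** Let $D_{(j)}$ be the $j$th smallest diagonal entry of $D$. Then
$$\Lambda^{-1}(j/n)^2\le D_{(j)}\le\Lambda(j/n)^2\qquad(1\le j\le n).\tag{3}$$
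With the labels of §4.2, the vector $y^{(n)}=\big((n^2D_i)^{-1/2}\big)_i$ converges in law in $\ell^2$ to $y=(c_a^{-1/2}\Gamma_{a,j}^{-1})_{a,j}$.

*Proof.* **Case (A).** The distances of the points from the zero set are independent. Their distribution function is comparable to the identity on its support, and $V$ is comparable to the squared distance. Representing uniform order statistics as $\Gamma_j/\Gamma_{n+1}$ gives (3).

The distances to the different $x_a$, multiplied by $2n$, converge to independent unit-rate Poisson processes. Taylor expansion of $V$ gives convergence of any finite set of coordinates of $y^{(n)}$. The bound $y^{(n)}_{a,j}\le\Lambda/j$ gives tightness in $\ell^2$.

**Case (L).** We must decouple $\hat x$ from the nearby points. Let $w=n^{-2/5}$. Condition on which points lie in $[x_1-w,x_1+w]$ and on the positions of all other points. Let $\bar x$ minimize the conditional expectation of $d_n$, which also tends to $d$ in $C^2$.

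Then $d_n'(\bar x)$ is a sum of $O_P(nw)$ conditionally independent centered terms of size $O(w/n)$. Since $d_n''\ge c$ near $x_1$,
$$|\hat x-\bar x|=O_P(n^{-11/10}),\qquad |\bar x-x_1|=o_P(w).$$
Conditionally, $\bar x$ is fixed and the $(2+o_P(1))nw$ points in the window are independent and uniform. So the argument of case (A) applies at distances up to $w/2$ from $\bar x$. At larger distances, DKW gives (3) because $w\gg n^{-1/2}$. The smallest distance is of order $1/n$, so replacing $\bar x$ by $\hat x$ changes all distances by a factor $1+o_P(1)$. ∎

## B Main Proofs

### B.1 Proof of Theorem 4.4

By Skorokhod's theorem, couple the samples so that the conclusions of Lemmas A.2 and A.3 hold almost surely as $n\to\infty$. Extend $M$ by the identity on unused labels.

**Step 1: invert $H$.** Put $Y=\operatorname{diag}(y^{(n)})$ and $Z=YX$. By (2),
$$D^{-1/2}HD^{-1/2}=M^{-1}+\kappa n^2ZW_*Z^\top.$$
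The Woodbury identity gives
$$N:=D^{1/2}H^{-1}D^{1/2}=M-MZ\big((\kappa n^2W_*)^{-1}+Z^\top MZ\big)^{-1}Z^\top M,\tag{4}$$
provided the inner $q\times q$ matrix is invertible.

Since $\chi$ is bounded and Lipschitz with $\chi(x_a)=e_a$, column $a$ of $Z$ tends in $\ell^2$ to the restriction of $y$ to block $a$. By Lemma A.2, $M\to I$ strongly. Also $|\kappa|n^2\to\infty$. The inner matrix therefore tends to a positive diagonal matrix, and (4) is valid for large $n$.

It follows that $N$ is bounded and tends strongly to $I-\Pi$, where $\Pi$ projects onto the $q$ limiting columns. In particular, $\|N\|\le\Lambda$.

**Step 2: pass to the limit.** Let $Y_\infty=\operatorname{diag}(y)$. This operator is compact, so $NY\to(I-\Pi)Y_\infty$ in norm. By Cauchy–Schwarz, $\|Y-Y_\infty\|_{\ell^2\to\ell^1}\le\|y^{(n)}-y\|$. Hence
$$n^{-2}H^{-1}=YNY\ \longrightarrow\ \Sigma:=Y_\infty(I-\Pi)Y_\infty\quad\text{in the }\ell^2\to\ell^1\text{ norm}.\tag{5}$$
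The operator $\Sigma$ is block diagonal. With $\pi_j=\Gamma_{a,j}^{-2}$, block $a$ is $c_a^{-1}\Sigma_0$, where
$$\Sigma_0=\operatorname{diag}(\pi)-\pi\pi^\top\Big/\sum_j\pi_j.$$

**Step 3: diagonalize the limit.** Suppose $\Sigma_0\xi=\xi/\zeta$ with $\zeta>0$ and $\xi\ne0$. Put $\bar\xi=\sum_j\pi_j\xi_j/\sum_j\pi_j$. Then $\pi_j(\xi_j-\bar\xi)=\xi_j/\zeta$, and summing gives $\sum_j\xi_j=0$.

If $\bar\xi=0$, then $\xi$ has only one nonzero entry because the $\pi_j$ are distinct. This contradicts the zero sum. So $\xi_j\propto(\zeta-\Gamma_j^2)^{-1}$, and $\zeta$ solves (1). Conversely, substitution shows that each root gives an eigenvector.

Given $(\Gamma_j)_{j\ge2}$, at most one value of $\Gamma_1$ makes a prescribed number a root. The roots thus have atomless laws, and different blocks almost surely share no positive eigenvalue. So the positive eigenvalues $1/\omega_\ell$ of $\Sigma$ are simple, with eigenvectors $\psi_\ell$.

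By Lemma A.2, the $\ell$th largest eigenvalue of $n^{-2}H^{-1}$ is $1/(n^2z_\ell)$. Now (5) gives convergence of the eigenvalues, and of the eigenvectors in $\ell^2$. Applying (5) to $v_{r+\ell}=z_\ell H^{-1}v_{r+\ell}$ upgrades this to $\ell^1$. ∎

### B.2 Proof of Theorem 4.5

**Step 1: $|H|$ dominates the potential.** The negative eigenvalues of $H$ are at most $-c$, so $|H|^{-1}\preceq H^{-1}+(2/c)I$. Since $\|N\|\le\Lambda$, we get $D^{1/2}|H|^{-1}D^{1/2}\preceq\Lambda I$. Equivalently,
$$D\preceq\Lambda|H|.\tag{6}$$

**Step 2: bound the surplus eigenvalues.** Let $J=2(s+q)$, which is at most $n$ for large $n$. Consider the coordinate subspace of the $J$ smallest entries of $D$. Whp, for every $J$, the compression of $I-M$ to this subspace has squared Frobenius norm at most $J\epsilon_n^2\le J/8$. So at most $J/2$ of its eigenvalues exceed $1/2$.

Thus $g^\top Mg\ge\|g\|^2/2$ on a subspace of dimension $s+q$. Imposing $Z^\top Mg=0$ leaves dimension at least $s$, and there $Ng=Mg$ by (4). For $f=D^{1/2}g$,
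$$f^\top H^{-1}f=g^\top Ng\ge\|f\|^2/(2D_{(J)}).$$
By the min–max principle and (3), $z_s\le2D_{(J)}\le\Lambda(s/n)^2$.

**Step 3: upper bounds.** Allow a perturbation of norm $\beta\ge0$, and put $\tau=(s/n)^2+\beta$. Let $P$ project onto eigenvectors $r+1,\dots,k$ of the perturbed matrix. Their eigenvalues lie in $[-\beta,z_s+\beta]$. So every unit $v$ in the range of $P$ satisfies
$$v^\top|H|v\le\|Hv\|\le z_s+2\beta.$$
By (6) and (3),
$$\|P(D+\tau)P\|\le\Lambda\tau,\qquad \operatorname{tr}(D+\tau)^{-1}\le\Lambda\sum_{j\ge1}\frac1{(j/n)^2+\tau}\le\frac{\Lambda n}{\sqrt\tau}.$$
Cauchy–Schwarz now gives
$$\mathsf m_k=\frac1{\sqrt n}\sum_i\sqrt{P_{ii}}\le\Big(\frac1n\operatorname{tr}\big(P(D+\tau)\big)\operatorname{tr}(D+\tau)^{-1}\Big)^{1/2}\le\Lambda\sqrt s\,\tau^{1/4}.$$
This proves (c) and the upper bound in (a). For (b), take $\beta=0$ and write
$$\|PR\|_{L^2}\le n^{-1/2}\|P(D+\tau)^{1/2}\|\,\|(D+\tau)^{-1/2}R\|_F\le\Lambda\tau^{1/4}.$$

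**Step 4: lower bounds and token measures.** Since $P_{ii}\le1$, we have $\sum_i\sqrt{P_{ii}}\ge\operatorname{tr}P=s$. A column $R$ of independent random signs has $\mathbb E\|PR\|^2=s$. These give the two lower bounds.

The norm of the surplus part of a token is $1$-Lipschitz and vanishes on the support of $\mu_W$. Together with Lemma A.1, this gives
$$\mathsf m_k\le\mathsf W_1(\mu_G,\mu_W)\le\mathsf m_k+O_P(n^{-1/2}).\qquad∎$$

### B.3 Proofs of Corollaries 4.6 and 4.7

**Corollary 4.6.** DeepSets is Lipschitz for the $L^1$ norm of its tokens. For a filter, write $h(t)=h(0)+tg(t)$ with $g$ bounded. Since $\|(A/n)x\|_{L^2}\le\|x\|_{L^1}$,
$$\|h(A/n)x\|_{L^1}\le\big(|h(0)|+\|g\|_\infty\big)\|x\|_{L^1}.$$
So every mean-pooled backbone is $L^1$-Lipschitz in its tokens, uniformly over graphs. Zeroing the surplus coordinates therefore changes its output by at most $L'_\theta\mathsf m_k$.

Now apply the inequality of §3.1 along the chain $G_1,W_1,W_2,G_2$, using invariance under relabeling. Lemma A.1 bounds the two outer steps, and Theorem 4.5 bounds $\mathsf m_k$. ∎

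**Corollary 4.7.** By Theorem 4.4, the limit is $f$ evaluated at the vector $\xi=\xi^{a,1}$ of one block. Its first entry is positive, all others are negative, and the entries sum to zero. The limit therefore equals $\xi_1$, and $\xi_1>2^{-1/2}$ almost surely. On the other hand,
$$\frac{\xi_1}{|\xi_2|}\le1+(\Gamma_2^2-\Gamma_1^2)\sum_{j\ge3}\frac1{\Gamma_j^2-\Gamma_2^2}.$$
Given the other points, $\Gamma_1$ is uniform on $(0,\Gamma_2)$. So with positive probability this ratio is arbitrarily close to $1$ in all blocks at once. The essential infimum of the limit is thus $2^{-1/2}$, and the limit is not constant. ∎

### B.4 Proof of Theorem 4.8

Here $V,W_*,\chi,B$ are the population objects. Let $\tilde A$ and $\tilde L$ be the Bernoulli adjacency matrix and Laplacian, and put $E=\tilde A-K$. Set
$$h=(n\log n)^{-1/2},\qquad \eta=h\log n,\qquad D_i=h+\frac{\deg_i-\min_j\deg_j}n.$$
Then $H=D-K/n-E/n$ differs from $\tilde L/n$ by a multiple of the identity. Hoeffding's inequality gives $\max_i|D_i-V(u_i)|\le C_0\eta$ whp. Define two windows,
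$$\mathcal I=\{i:V(u_i)\le2C_0\eta\},\qquad \mathcal J=\{i:V(u_i)\le n^{-1/4}\}.$$
Whp $|\mathcal I|\asymp n\sqrt\eta$ and $|\mathcal J|\asymp n^{7/8}$. Outside $\mathcal I$ we have $D_i\ge V(u_i)/2\gg h$.

**Step 1: the lowest degrees are separated.** Condition on the $u_i$. Let $m_i=\mathbb E[\deg_i\mid u]=nd_n(u_i)+O(1)$ and $m=\min_{\mathcal I}m_i$. Uniformly over $i\in\mathcal I$, whp
$$\deg_i=m_i+F_i+o(nh),\qquad F_i=\sum_{j\notin\mathcal I}E_{ij},$$
because the edges inside $\mathcal I$ contribute fluctuations $O(\sqrt{|\mathcal I|\log n})$. The $F_i$ are independent, with variances $\sigma_i^2\asymp n$.

Cramér's theorem for independent bounded summands (Petrov, 1975, Ch. VIII) gives $\mathbb P(F_i\le-x\sigma_i)=(1+o(1))\Phi(-x)$, uniformly for $0\le x\le C\sqrt{\log n}$. Here $\Phi$ is the normal distribution function. Put
$$\nu(t)=\sum_{i\in\mathcal I}\Phi\big((t-m_i)/\sigma_i\big),$$
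and define $t_0$ by $\nu(t_0)=1$.

All $i\in\mathcal I$ have $m_i\le m+Cn\eta$. Whp at least $n^{2/3}$ points lie within $n^{-1/3}$ of $x_1$, and these have $m_i\le m+\sqrt n$. Gaussian tail bounds then give $m-t_0\asymp n\eta$.

Fix $T$. For $|t-t_0|\le Tnh$ and large $n$, every $(m_i-t)/\sigma_i$ is of order $\sqrt{\log n}$. So each term of $\nu$ is $o(1)$, and $(\log\nu)'\asymp1/(nh)$ with constants independent of $T$.

By Arzelà–Ascoli and the Poisson limit theorem for independent rare events, every subsequence has a further subsequence along which the points $(\deg_i-t_0)/(nh)$ converge to a Poisson process. The logarithm of its mean on $(-\infty,t]$ is increasing and bi-Lipschitz in $t$. This process has infinitely many distinct points, and finitely many on each left half-line. Consequently, for fixed $j$ and $T$,
$$\frac{D_{(j)}}h,\qquad \frac h{D_{(j+1)}-D_{(j)}},\qquad \#\{i:D_i\le Th\}\qquad\text{are }O_P(1).\tag{7}$$

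Also, $\min_j\deg_j\le m-2cn\eta$ whp. By Hoeffding's inequality, only a fraction $O_P(n^{-c'})$ of $\mathcal I$ has $D_i<c\eta$, for some $c'>0$. Put $y_i=(h/D_i)^{1/2}\le1$. Summing separately over these exceptional nodes, the rest of $\mathcal I$, and its complement gives
$$c\,hn/\sqrt\eta\le\sum_{i\in\mathcal I}y_i^2\le\|y\|^2\le\Lambda hn/\sqrt\eta.\tag{8}$$

**Step 2: the inverse is nearly diagonal.** Let $Y=\operatorname{diag}(y)$, $Z=YX$ and $\hat Z=Z/\|Z\|$. Put $E'=YEY/(nh)$ and $S_{ij}=\rho_i\rho_jB(u_i,u_j)$, where $\rho_i^2=V(u_i)/D_i$. Then
$$D^{-1/2}HD^{-1/2}=I-S/n-E'-W_*ZZ^\top/(nh).$$

We have $\rho_i^2\le C\log n$ everywhere, and $\rho_i\to1$ uniformly off $\mathcal J$. So the columns of $S/n$ indexed by $\mathcal J$ have total Frobenius norm $o(1)$. Likewise, $S/n$ is within $o(1)$ of $(B(u_i,u_j)/n)_{ij}$.

The standard norm bound for symmetric matrices with independent bounded centered entries gives $\|E\|\le C\sqrt n$ and $\|E_{\mathcal J\mathcal J}\|\le C\sqrt{|\mathcal J|}$ whp. Splitting into blocks,
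$$\|E'\|\le C\Big(\frac{n^{7/16}}{nh}+\frac{n^{5/8}}{n\sqrt h}\Big)\to0.$$
Thus $M=(I-S/n-E')^{-1}$ is bounded, and $\|(M-I)1_{\mathcal J}\|\to0$, where $1_{\mathcal J}$ is the coordinate projection. As in Lemma A.2, $H$ has at most $b+1=r$ negative eigenvalues. It has at least $r$, because $\|\tilde L-L\|/n=O(\eta)$ whp.

Since $\chi(u_i)\to1$ on $\mathcal I$, the bounds (8) also hold for $\|Z\|^2$. The part of $Z$ off $\mathcal J$ has squared norm $O_P(hn^{9/8})=o_P(\|Z\|^2)$. Hence $\|M\hat Z-\hat Z\|\to0$. Also $\|Z\|^2/(nh)\to\infty$, so the Sherman–Morrison formula gives
$$N:=D^{1/2}H^{-1}D^{1/2}=M-(1+o_P(1))\,M\hat Z\hat Z^\top M.$$

For every fixed $T$,
$$\|Y\hat Z\|^2\le1/T+C\,\#\{i:D_i\le Th\}/\|Z\|^2,$$
so $\|Y\hat Z\|\to0$ by (7). Moreover, $y_i\to0$ uniformly off $\mathcal J$. We conclude that, in probability,
$$\|(N-I)Y\|\to0,\qquad\text{and hence}\qquad\|hH^{-1}-Y^2\|\to0.\tag{9}$$
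By (7), the top entries of $Y^2$ are separated. Davis–Kahan gives the first claim of the theorem.

**Step 3: upper bound on the mass.** Write $i=i_\ell$ and $v=v_{r+\ell}$, with $Hv=\zeta hv$. By (9), $1/\zeta=y_i^2+o_P(1)$. The vector $g=Y^{-1}v$ satisfies
$$(I-\zeta Y^2)g=\zeta(N-I)Y^2g.$$
By (7), $\zeta\le\Lambda$ and $|1-\zeta y_j^2|\ge1/\Lambda$ for all $j\ne i$. So $g'=g-g_ie_i$ obeys
$$\|g'\|\le\Lambda\|(N-I)e_i\|+\Lambda\|(N-I)Y\|\,\|g'\|.$$
By (9), the last term can be absorbed into the left side.

The entries of $E$ are bounded, so $\|E'e_i\|\le\|y\|/(nh)$. Using (8),
$$\|(N-I)e_i\|\le C\Big(\frac{\log n}{\sqrt n}+\frac{\|y\|}{nh}+\frac1{\|Z\|}\Big)\le\Lambda\frac{\|y\|}{nh}.$$
Therefore
$$\|v\|_1\le1+\|y\|\,\|g'\|\le1+\Lambda\|y\|^2/(nh)\le\Lambda\eta^{-1/2}.$$

**Step 4: lower bound on the mass.** The eigenvalue equation reads $(\tilde Av)_j=n(D_j-\zeta h)v_j$. Multiply it by $E_{ji}/|\mathcal I|$ and sum over $j\in\mathcal I$. The right side has absolute value at most $Cn\eta\|v\|_1/|\mathcal I|\le C\sqrt\eta\,\|v\|_1$.

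On the left, the coefficient of $v_p$ is $|\mathcal I|^{-1}\sum_{j\in\mathcal I}E_{ji}\tilde A_{jp}$. Apply Hoeffding's inequality with a union bound over all pairs $(i,p)$. Whp the coefficient is at least $c$ when $p=i$. When $p\ne i$, it is $O(\sqrt{\log n/|\mathcal I|})=o(\sqrt\eta)$.

Thus $|v_i|\le C\sqrt\eta\,\|v\|_1$. Since $|v_i|\to1$, we get $\|v\|_1\ge c\eta^{-1/2}$.

For fixed $k$, the mass $\mathsf m_k$ is comparable to $n^{-1/2}\sum_{\ell\le s}\|v_{r+\ell}\|_1$, and $(n\eta)^{-1/2}=(n\log n)^{-1/4}$. Simple signal coordinates have error $O_P(\eta)$ by Davis–Kahan, which gives the claim for $\mathsf W_1$. ∎

### B.5 Proof of Proposition 4.2

**(a)** Finiteness of $r$ is in Lemma A.2. A unique nondegenerate minimum of $d$ persists under $C^2$ perturbations, and $B$ varies continuously in $L^2$ by bounded convergence. This proves openness.

For density, let $x_1$ minimize $d$, and put $g_0(x)=1-\cos2\pi(x-x_1)$. Adding a small positive multiple of $g_0(x)+g_0(y)$ makes the minimum unique and nondegenerate.

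Now consider $W_t(x,y)=W(x,y)+tV(x)+tV(y)$. Its potential is $(1+t)V$, and its operator $T_{B_t}$ is compact and analytic in $t\ne-1$. With the bounded function $\gamma=(1-\chi)/\sqrt V$, expansion gives
$$(1+t)\langle g,(I-T_{B_t})g\rangle=(1+t)\|g\|^2-\langle g,T_Bg\rangle-2t\langle g,\sqrt V\rangle\langle g,\gamma\rangle+\frac{t^2}{W_*}\langle g,\sqrt V\rangle^2.$$
The last two terms sum to at least $-W_*\langle g,\gamma\rangle^2$. So $I-T_{B_t}$ is invertible for large $t$. By the analytic Fredholm theorem, it is invertible off a discrete set, and hence for arbitrarily small $t>0$.

**(b)** Put $\alpha_m=a_m-b_m$ and $\beta_m=a_m+b_m$. Then
$$W(x,y)=\rho+\sum_m\big(\beta_m\cos2\pi m(x-y)+\alpha_m\cos2\pi m(x+y)\big).$$
So $W(x,x)=\text{const}+g(\cos4\pi x)$, where $g$ is the polynomial with Chebyshev coefficients $\alpha_m$.

Fix $\alpha_2,\alpha_3,\alpha_4$. The convex function $\alpha_1\mapsto\max_{[-1,1]}g$ is differentiable almost everywhere, and there the maximizer is unique. Outside finitely many values of $\alpha_1$, the polynomial $g$ has no degenerate critical point and $g'(\pm1)\ne0$. An interior maximizer gives four zeros of $V$, and an endpoint gives two. In both cases the zeros are nondegenerate and have equal curvature.

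The zeros depend only on $\alpha$, so $\det W_*$ is a polynomial in $\beta$. At $\beta=(1,1,1,1)$, its part of degree $q$ is the determinant of the quadratic form
$$\theta\mapsto\sum_{m=1}^4\Big|\sum_a\theta_ae^{2\pi\mathrm imx_a}\Big|^2.$$
This form is positive definite for $q\le4$ by the Vandermonde determinant. Hence $\det W_*\ne0$ for almost every $\beta$. ∎
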